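# Minimax Optimal Plug-in Estimators for Conditional Expectations that are Lipschitz Relative to a Generating Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Phi$ be a countable class of events, or of $[0,1]$-valued functions. We consider the estimation in $\mathcal L^1(P)$, from i.i.d. data, of conditional expectations of bounded functions given $\sigma(\Phi)$. No metric or density is assumed. Smoothness is measured by a Lipschitz seminorm that is defined from $\Phi$ alone, and any Boolean combination of $m$ generating events has seminorm at most $m$.

Without using the responses, we construct one finite σ-algebra that approximates all bounded functions in a ball of this seminorm simultaneously. This gives finite sample bounds for the plug-in estimator that are uniform over Donsker classes whose conditional expectations lie in the ball. In binary regression with an arbitrary covariate distribution, the estimator attains the minimax risk over the ball up to absolute constants, for every $\Phi$, every radius and every $n\ge3$. For a VC-class in which $m$ events generate up to order $m^D$ atoms, the rate is $n^{-1/(D+2)}$. For a class of events that is not VC, the minimax risk does not tend to zero.

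The same formula gives the best worst-case risk of plug-in estimators with response-free partitions for every countable class of regression functions with values in $[1/4,3/4]$. The main tool is a spectral argument that replaces a random partition by a single one.

## 1 Introduction

Many statistical tasks need the conditional expectations of many functions given the same information. A conditional distribution function consists of one such expectation for each threshold, and dynamic programming applies one conditional expectation operator to many value functions. The plug-in estimator handles all of these functions at once: it fixes a finite σ-algebra and averages each function over the observations in each atom.

Grünewälder (2018) studied this estimator through VC-theory and asked how guarantees for a family $\mathcal C$ of elementary events extend to Kolmogorov's conditional expectation given $\sigma(\mathcal C)$. He showed that an infinite σ-algebra is never a VC-class, and he therefore approximated $\sigma(\mathcal C)$ by finite σ-algebras. He obtained rates for dyadic cubes under a density that is bounded below, and he bounded the approximation error for Lipschitz functions on the unit interval. Minimax optimality, finite sample bounds and the comparison with Nadaraya–Watson estimators were left open.

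A general family $\mathcal C$ comes with no grid, no reference measure and no metric. It is then unclear which finite σ-algebra to use, and even what smoothness should mean. We show that the family itself answers both questions.

Each probability measure $\nu$ on $\mathcal C$ defines a distance: $d_\nu(x,y)$ is the probability that a set drawn from $\nu$ separates $x$ from $y$. We regard a function as $L$-Lipschitz if it is $L$-Lipschitz for *some* such distance. The measure $\nu$ is unknown, and it may differ from one function to the next. Let $\rho_k$ be the supremum, over all $\nu$, of the distance by which $k+1$ points can be pairwise separated. For bounded functions with $L$-Lipschitz conditional expectations, the optimal distribution-free $\mathcal L^1$-error turns out to be

$$r_n(L)=\min\Big\{1,\ \inf_{k\ge1}\max\big(L\rho_k,\sqrt{k/n}\big)\Big\}, \tag{1}$$

up to absolute constants. A plug-in estimator achieves this error, and no estimator improves on it in binary regression. The same holds when the events are replaced by $[0,1]$-valued functions.

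For one known distance, (1) is the familiar balance of bias and variance. The difficulty is that a single σ-algebra has to serve all the distances $d_\nu$, and that it has to be found from the sample without losing a logarithm or a constant that depends on $\mathcal C$.

**Comparison.** Three lines of work are closest to ours.

1. *Elementary conditioning.* Balsubramani et al. (2019) proved uniform bounds for empirical conditional probabilities over VC-classes. Bressan et al. (2026) characterized when averages over prescribed neighborhoods can be learned. Neither treats conditioning on the generated σ-algebra.

2. *Local averaging.* Universal consistency goes back to Stone (1977), and Nobel (1996) treats data-dependent partitions. Rates for Lipschitz functions are known for a fixed metric (Kulkarni and Posner, 1995; Györfi et al., 2002; Kpotufe, 2011). Bettinger et al. (2026) identify the shapes of Euclidean cells that give optimal pointwise and uniform rates up to logarithms. These results depend on the given metric. Our Theorem 3.4(b) is an analogue, for partitions, of the theorem of Donoho et al. (1990) that relates linear estimators on a set to arbitrary estimators on its quadratically convex hull.

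3. *Partitions for VC-classes.* Adams and Nobel (2012) proved that uniformly approximating partitions exist for a known measure. They count the full mass of every cell that a set cuts, and in that sense the VC-dimension gives no bound on the number of cells (Alon et al., 1987; van Handel, 2013). Quantitative relatives are the regularity partitions of Lovász and Szegedy (2010) and the low-crossing trees and partitions of Chazelle and Welzl (1989) and Matoušek (1992). From the last two we take the combination of a packing bound with repeated halving, in the duality form used by Har-Peled (2009). Their reweighting argument costs a logarithm of the number of sets, which we have to avoid.

We borrow two further techniques. The first is the barrier method of Batson et al. (2012), in the higher rank form of de Carli Silva et al. (2016). Using a spectral bound to control all cuts is an idea from the theory of thin trees (Anari and Oveis Gharan, 2015). The second is leave-one-out prediction (Haussler et al., 1994), together with the forward and backward martingale argument of Aden-Ali et al. (2023).

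**Contribution.** All statistical results are for i.i.d. data, bounded functions, countable classes and $\mathcal L^1$-loss.

1. We prove a rounding theorem for random partitions of a finite set. It holds for all functions at once and has no dependence on the size of the set (Proposition 2.3).
2. We construct from data a finite σ-algebra that approximates an entire Lipschitz ball, and we derive uniform finite sample bounds for the plug-in estimator (Theorems 2.5 and 3.2).
3. In binary regression with arbitrary covariate distributions, we show that (1) is the minimax risk over the Lipschitz ball. For every countable model with values in $[1/4,3/4]$, we also determine the best risk of plug-in estimators whose partition does not use the responses (Theorem 3.4).
4. For families of sets, the minimax risk over the Lipschitz ball tends to zero exactly for VC-classes, and its exponent is determined by the dual VC-density (Corollary 3.5).

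### 1.1 Preliminaries

Observations are i.i.d. with law $P$ on a measurable space $(\mathbb S,\mathcal A)$. We write $\|\cdot\|_1$ for the norm of $\mathcal L^1(P)$, $\chi A$ for the indicator of $A$, and $P_n$ for the empirical measure of $S_1,\dots,S_n$. If $\mathcal H$ is a finite σ-algebra with set of atoms $\mathcal P_{\mathcal H}$, the plug-in estimator is

$$E_n(f|\mathcal H)=\sum_{B\in\mathcal P_{\mathcal H}}\frac{P_n(f\,\chi B)}{P_n(B)}\,\chi B,\qquad 0/0:=0. \tag{2}$$

Conditional probabilities correspond to $f=\chi A$. The letter $c$ denotes absolute constants, which may change from line to line. Unless stated otherwise, $\asymp$ means equality up to absolute constants.

We use the minimax theorem in the following form, which follows from the finite case by compactness of the simplex. Suppose that finitely many actions have bounded losses indexed by $\varphi\in\Phi$. If for every finitely supported probability measure $\nu$ on $\Phi$ some action has $\nu$-average loss at most $b$, then some random action has expected loss at most $b$ for every $\varphi$.

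**Empirical Processes.** For a countable class $\mathcal F$ of measurable $[0,1]$-valued functions, let

$$R_n(\mathcal F)=E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\varepsilon_if(S_i)\Big|,$$

where the $\varepsilon_i$ are independent random signs. If $\mathcal F$ is $P$-Donsker, then it is totally bounded in $\mathcal L^1(P)$ and $R_n(\mathcal F)=O(n^{-1/2})$. If $\mathcal F$ is a VC-subgraph class of index $v$, then $R_n(\mathcal F)\le c\sqrt{v/n}$ for every $P$ (van der Vaart and Wellner, 1996).

## 2 Families of Sets and Functions

Throughout, $\Phi$ is a non-empty countable class of measurable functions $\mathbb S\to[0,1]$. A family of sets $\mathcal C$ is identified with its indicators. In geometric examples we use sets with rational parameters.

### 2.1 Smoothness Relative to a Family

For a finitely supported probability measure $\nu$ on $\Phi$, put

$$d_\nu(x,y)=\int|\varphi(x)-\varphi(y)|\,d\nu(\varphi).$$

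Let $\|g\|_\Phi$ be the least $L\ge 0$ such that

$$\sum_i\alpha_i|g(x_i)-g(y_i)|\le L\sup_{\varphi\in\Phi}\sum_i\alpha_i|\varphi(x_i)-\varphi(y_i)| \tag{3}$$

for all finite lists of pairs $(x_i,y_i)$ and weights $\alpha_i\ge0$. If there is no such $L$, the seminorm is infinite. The Lipschitz ball $\mathrm{Lip}(L)$ consists of the $\sigma(\Phi)$-measurable functions $g:\mathbb S\to[0,1]$ with $\|g\|_\Phi\le L$.

**Lemma 2.1** (Proof in A.1)**.**

*(a) If $b_i\ge0$ and $|g(x)-g(y)|\le\sum_{i\le m}b_i|g_i(x)-g_i(y)|$ for all $x,y$, then $\|g\|_\Phi\le\sum_ib_i\|g_i\|_\Phi$. In particular, $\|g\|_\Phi\le L$ if $g$ is $L$-Lipschitz for some $d_\nu$. Also, $\|\chi A\|_{\mathcal C}\le m$ if $A\in\sigma(C_1,\dots,C_m)$ with $C_i\in\mathcal C$.*

*(b) For every $P$, the union of the balls $\mathrm{Lip}(L)$ is $\mathcal L^1(P)$-dense in the $\sigma(\Phi)$-measurable $[0,1]$-valued functions.*

The seminorm covers both kinds of regularity considered by Grünewälder (2018). Members of the symmetric convex hull of $\mathcal C$ have seminorm at most one. If $\mathcal C$ consists of the intersections of hypercubes with $[0,1]^d$, a function that is $L$-Lipschitz for the $\ell^1$-distance has seminorm at most $dL$, because

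$$|x-y|_{\ell^1}=\sum_{i\le d}\int_0^1|\chi\{x_i\le s\}-\chi\{y_i\le s\}|\,ds.$$

The balls also contain many discontinuous functions. For half-spaces, a polyhedron with $m$ facets has seminorm at most $m$. So does a $[0,1]$-valued decision tree with $m$ linear splits.

### 2.2 Separation and VC-classes

For $k\ge1$, define

$$\rho_k=\sup_{\nu}\ \sup_{x_0,\dots,x_k\in\mathbb S}\ \min_{i\ne j}d_\nu(x_i,x_j).$$

This sequence is non-increasing and takes values in $[0,1]$. A set whose points are at pairwise $d_\nu$-distance greater than $\rho_k$ has at most $k$ elements. By taking a maximal such subset we obtain the following fact.

> **Covering property.** For every $\nu$, every finite list of points contains at most $k$ centers such that each point of the list is within $d_\nu$-distance $\rho_k$ of a center.

For a family of sets, let $\pi(m)$ be the largest number of atoms of a σ-algebra generated by at most $m$ of its members. This is the dual shatter function. The dual VC-dimension is the supremum of all $m$ with $\pi(m)=2^m$. It is finite exactly when $\mathcal C$ is a VC-class, and then $\pi$ is bounded by a polynomial (Assouad, 1983).

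**Lemma 2.2** (Proof in A.2)**.** *Let $\mathcal C$ be a countable family of sets.*

*(a) If $\pi(m)>k$, then $\rho_k\ge1/m$.*

*(b) If the dual VC-dimension is at most $d^\ast$, where $d^\ast\ge1$, and $2\pi(m)\le k$, then $\rho_k\le4d^\ast/m$.*

*(c) If $\mathcal C$ is not a VC-class, then $\rho_k\ge1/2$ for all $k$.*

### 2.3 From Random Partitions to One Partition

Let $Z$ be a finite set with positive weights $w$. We measure the variation of a function $g$ on a non-empty block $B\subseteq Z$ by

$$V_B(g)=\frac1{w(B)}\sum_{x,y\in B}w_xw_y|g(x)-g(y)|.$$

If $\bar g_B$ is the weighted mean of $g$ on $B$, then $\sum_{x\in B}w_x|g(x)-\bar g_B|\le V_B(g)$.

The covering property and the minimax theorem give a *random* partition on which each $\varphi$ has small expected variation. Every single realization may still be bad for some $\varphi$. The next result removes the randomness on half of the weight.

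**Proposition 2.3** (Proof in A.3)**.** *Let $\mathcal Q$ be a random partition of $Z$ into at most $k$ blocks. There are disjoint non-empty sets $B_1,\dots,B_s$, with $s\le4k$ and total weight at least $w(Z)/2$, such that*

$$\sum_{i\le s}V_{B_i}(g)\le256\,E\sum_{B\in\mathcal Q}V_B(g)\qquad\text{for every }g:Z\to\mathbb R.$$

We apply this repeatedly to the points that remain. A function $g$ on $\mathbb S$ is identified below with the function $i\mapsto g(z_i)$.

**Proposition 2.4** (Proof in A.4)**.** *Let $z_1,\dots,z_N\in\mathbb S$ carry positive weights $w_i$ with sum one, and let $k\ge1$. There is a partition $\mathcal P$ of $\{1,\dots,N\}$ such that*

*(i) $\sum_{B\in\mathcal P}V_B(\varphi)\le1024\rho_k$ for every $\varphi\in\Phi$;*

*(ii) for every $j\ge1$, the blocks outside the $4kj$ heaviest have total weight at most $2^{-j}$.*

*Every partition with these properties satisfies, for all $L>0$ and $g\in\mathrm{Lip}(L)$,*

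$$\sum_{B\in\mathcal P}\sum_{i\in B}w_i|g(z_i)-\bar g_B|\le1024L\rho_k,\qquad\sum_{B\in\mathcal P}\sqrt{w(B)}\le7\sqrt k. \tag{4}$$

The partition may have more than order $k$ blocks. By the second bound in (4), its statistical cost is nevertheless that of order $k$ blocks.

### 2.4 Extension to $\sigma(\Phi)$

We now pass from a finite list of points to an unknown distribution on the whole space. Put $\psi_n(u)=\min(u,\sqrt{u/n})$.

**Theorem 2.5** (Proof in A.5)**.** *For every countable $\Phi$ and all $1\le k\le n$ there is a randomized rule that turns $2n$ i.i.d. observations into a finite σ-algebra $\mathcal H_{n,k}\subseteq\sigma(\Phi)$. The rule uses an observation $S$ only through $(\varphi(S))_{\varphi\in\Phi}$. For every $P$ and every $L>0$,*

$$E\sup_{g\in\mathrm{Lip}(L)}\|g-E(g|\mathcal H_{n,k})\|_1\le c\big(L\rho_k+\sqrt{k/n}\big), \tag{5}$$

$$E\sum_{B\in\mathcal P_{\mathcal H_{n,k}}}\psi_n(P(B))\le c\sqrt{k/n}. \tag{6}$$

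The rule depends on neither $P$ nor $L$. The supremum in (5) is measurable, because $\mathrm{Lip}(L)$ is separable in $\mathcal L^1(P)$.

## 3 Conditioning

### 3.1 Finite σ-algebras

For a fixed finite σ-algebra, the cost of the function class and the cost of the atoms add up. The proof uses standard symmetrization and contraction arguments.

**Lemma 3.1** (Proof in B.1)**.** *For a fixed finite σ-algebra $\mathcal H\subseteq\mathcal A$ and a countable class $\mathcal F$ of measurable $[0,1]$-valued functions,*

$$E\sup_{f\in\mathcal F}\|E_n(f|\mathcal H)-E(f|\mathcal H)\|_1\le8R_n(\mathcal F)+10\sum_{B\in\mathcal P_{\mathcal H}}\psi_n(P(B)).$$

### 3.2 Kolmogorov's Conditional Expectation and Probability

Given $3n$ observations, we build $\mathcal H_{n,k}$ from $2n$ of them and compute (2) from the other $n$.

**Theorem 3.2** (Proof in B.2)**.** *Let $\mathcal G$ be a σ-algebra with $\sigma(\Phi)\subseteq\mathcal G\subseteq\mathcal A$, and let $\mathcal F$ be a countable class of measurable $[0,1]$-valued functions. For every $P$, every $L>0$ and all $1\le k\le n$,*

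$$\begin{aligned}E\sup_{f\in\mathcal F}\|E_n(f|\mathcal H_{n,k})-E(f|\mathcal G)\|_1\le{}&2\sup_{f\in\mathcal F}\inf_{g\in\mathrm{Lip}(L)}\|E(f|\mathcal G)-g\|_1\\&+c\big(L\rho_k+\sqrt{k/n}\big)+8R_n(\mathcal F).\end{aligned}$$

*In particular, if every $E(f|\mathcal G)$ has a version in $\mathrm{Lip}(L)$, then a choice of $k$ that depends only on $\Phi$, $L$ and $n$ gives the bound $c\,r_n(L)+8R_n(\mathcal F)$.*

The same estimator is consistent without any smoothness.

**Corollary 3.3** (Proof in B.2)**.** *Suppose that $\rho_k\to0$, as is the case for a VC-class. Let $\mathcal G=\sigma(\Phi)$, $k_n\to\infty$ and $k_n/n\to0$. For every $P$ and every countable $P$-Donsker class $\mathcal F$ of $[0,1]$-valued functions, the expected uniform error in Theorem 3.2 with $k=k_n$ tends to zero.*

### 3.3 Conditioning with respect to a Random Variable

Let $\mathbb S=\mathbb X\times\{0,1\}$ with coordinates $X$ and $Y$, and let $\Phi$ consist of functions of $x$. A model $\mathcal M$ is a class of measurable functions $\mathbb X\to[0,1]$. The risk of an estimator $\hat g$ based on $n$ observations is

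$$\sup_\mu\ \sup_{g\in\mathcal M}E\|\hat g-g\|_{\mathcal L^1(\mu)},$$

where $\mu$ ranges over all laws of $X$ and $P(Y=1|X)=g(X)$. We consider the infimum of this risk over three kinds of estimators.

- $\mathsf{Opt}_n(\mathcal M)$ allows all estimators.
- $\mathsf{Avg}_n(\mathcal M)$ allows local averages $\hat g(x)=\sum_iW_i(x)Y_i$. The weights are non-negative, they sum to one or all vanish, and they depend only on $x$, the covariates and independent randomization.
- $\mathsf{Plug}_n(\mathcal M)$ allows plug-in estimators (2), computed from a fixed part of the sample. The finite σ-algebra on $\mathbb X$ is chosen from the covariates and independent randomization.

Clearly $\mathsf{Opt}_n\le\mathsf{Avg}_n\le\mathsf{Plug}_n$. Put $\Phi^\circ=\{1/4+\varphi/2:\varphi\in\Phi\}$. Every non-empty countable model with values in $[1/4,3/4]$ has this form.

**Theorem 3.4** (Proof in B.3)**.** *For every countable $\Phi$, every $L>0$ and every $n\ge3$, the following hold with absolute constants.*

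*(a) $\mathsf{Opt}_n(\mathrm{Lip}(L))\asymp\mathsf{Plug}_n(\mathrm{Lip}(L))\asymp r_n(L)$.*

*(b) $\mathsf{Plug}_n(\Phi^\circ)\asymp r_n(1)$.*

*(c) If $\Phi$ consists of indicators, then also $\mathsf{Avg}_n(\Phi^\circ)\asymp r_n(1)$.*

Part (a) is minimax optimality. Part (b) explains why (3) is the right notion of smoothness. For plug-in estimators of the above kind, the model $\Phi^\circ$ is already as hard as the whole Lipschitz ball is for arbitrary estimators.

Part (c) applies to Nadaraya–Watson estimators with non-negative kernels, nearest neighbor rules and purely random forests, provided that they are tuned without the responses. On models generated by sets, none of them improves on the plug-in estimator by more than a constant factor in the worst case.

**Corollary 3.5** (Proof in B.4)**.** *Let $\mathcal C$ be a countable family of sets.*

*(a) If $\sigma(\mathcal C)$ is finite with $K$ atoms, then $n^{-1/2}\le r_n(L)\le\sqrt{K/n}$.*

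*(b) If $c_1m^D\le\pi(m)\le c_2m^D$ for all $m\ge1$, with $c_1,D>0$, then, with constants depending on $c_1,c_2,D$,*

$$r_n(L)\asymp\min\big\{1,\ n^{-1/2}+L^{D/(D+2)}n^{-1/(D+2)}\big\}.$$

*(c) If $\mathcal C$ is a VC-class and $\sigma(\mathcal C)$ is infinite, then $r_n(1)\ge n^{-1/3}$. The dual VC-density $D=\limsup_m\log\pi(m)/\log m$ lies in $[1,\infty)$, and for each fixed $L>0$,*

$$\limsup_{n\to\infty}\frac{\log r_n(L)}{\log n}=-\frac1{D+2}.$$

*(d) If $\mathcal C$ is not a VC-class, then $r_n(L)\ge\min(1,L/2)$ for all $n$.*

In $\mathbb R^d$, part (b) applies with $D=d$ to hypercubes, half-spaces, balls, and positivity sets of polynomials of bounded degree. The upper bounds on $\pi$ are the standard counts of sign patterns (Matoušek, 2002, Ch. 6), and grids give the lower bounds.

Thus one partition, chosen before any response is seen, gives the rate $n^{-1/(d+2)}$ for all bounded Lipschitz combinations of a bounded number of such sets. This holds even if the covariates concentrate arbitrarily close to the discontinuities. No partition fixed in advance has a uniform rate here, since some atom contains two points that a member of $\mathcal C$ separates.

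## 4 Discussion

The sequence $\rho_k$ determines the distribution-free $\mathcal L^1$-risk of plug-in estimators with response-free partitions. For families of sets it also quantifies the gap between finite and infinite σ-algebras: on a fixed Lipschitz ball, the rate drops from $n^{-1/2}$ to at best $n^{-1/3}$.

The results have several limits. Optimality is in the worst case over covariate distributions, so faster rates may be possible for a particular distribution. Theorem 3.4(b) and (c) do not restrict methods that adapt their weights to the responses. The best $k$ depends on $L$, although the choice for $L=1$ has the optimal order in $n$ for every fixed $L$. Our constants are large, and locating the atom of a new point requires solving linear programs. Efficient constructions, $\mathcal L^2$-loss and dependent observations are not treated here.

## Appendix A: Proofs for Section 2

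### A.1 Proof of Lemma 2.1

(a) Multiply the assumed inequality at $(x_i,y_i)$ by $\alpha_i$, sum over $i$, and apply (3) to each of the $m$ functions on the right. The first special case follows because $\|\varphi\|_\Phi\le1$ for $\varphi\in\Phi$. The second follows because two points that $A$ separates are separated by some $C_i$.

(b) Enumerate $\Phi$. By martingale convergence, a $\sigma(\Phi)$-measurable $[0,1]$-valued function is an $\mathcal L^1$-limit of $[0,1]$-valued Borel functions of $(\varphi_1,\dots,\varphi_m)$. Each such Borel function is a limit of Lipschitz functions $[0,1]^m\to[0,1]$ in $\mathcal L^1$ of the image measure. Now apply (a). ∎

### A.2 Proof of Lemma 2.2

For (a), take $\nu$ uniform on at most $m$ sets that generate $\pi(m)$ atoms, and choose points from different atoms.

For (c), take $k+1$ shattered points, and take $\nu$ uniform on $2^{k+1}$ sets with distinct traces on them. Every pair is then at distance $1/2$.

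For (b) we use the packing lemma of Haussler (1995), in the form stated by Kupavskii and Zhivotovskiy (2020, Lemma 7). Suppose that a class of binary functions has VC-dimension at most $d^\ast$, and that distinct members differ with probability at least $4d^\ast/m$ under the uniform measure on a finite set. Then its size is at most twice the expected number of its traces on $m$ i.i.d. points.

Apply this to the functions $C\mapsto\chi C(x)$ indexed by the points $x$. A measure $\nu$ with rational weights is uniform on a list of sets with repetitions. Hence at most $2\pi(m)\le k$ points can be at pairwise $d_\nu$-distance $4d^\ast/m$ or more. By continuity, rational weights suffice in the definition of $\rho_k$. ∎

### A.3 Proof of Proposition 2.3

By homogeneity we may assume that $w(Z)=1$. Define the quadratic forms

$$Q_B(h)=\min_{t\in\mathbb R}\sum_{x\in B}w_x(h(x)-t)^2=\frac1{2w(B)}\sum_{x,y\in B}w_xw_y(h(x)-h(y))^2.$$

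Since $V_B(g)=2\int_{\mathbb R}Q_B(\chi\{g>t\})\,dt$, it suffices to prove the proposition with $Q$ in place of $V$. The first expression for $Q_B$ shows that $Q_B$ increases with $B$, and that splitting a block does not increase $\sum_BQ_B$.

*Step 1: small blocks.* Refine each block of $\mathcal Q$ as follows. Points of weight greater than $1/k$ become singletons. The other points are collected into groups, and a group is closed as soon as its weight reaches $1/k$.

At most $k$ of the resulting pieces have weight $1/k$ or more, and each original block leaves at most one lighter piece. We may therefore assume that $\mathcal Q$ has at most $2k$ blocks, each of which is a singleton or has weight at most $2/k$.

Let $q_B=\Pr(B\in\mathcal Q)$, and consider only blocks with $q_B>0$. Then

$$\sum_Bq_B\le2k,\qquad\sum_{B\ni x}q_B=1\quad(x\in Z).$$

Put $Q=\sum_Bq_BQ_B$.

*Step 2: reduction of the dimension.* On $\mathcal L^2(w)$, let $T$ be the expectation of the orthogonal projection onto the functions that are constant on the blocks of $\mathcal Q$. Then

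$$0\preceq T\preceq I,\qquad\operatorname{tr}T\le2k,\qquad Q(h)=\langle h,(I-T)h\rangle.$$

Let $\mathcal E_0$, $\mathcal E$ and $\mathcal E_1$ be the sums of the eigenspaces of $T$ with eigenvalues in $[0,1/2]$, $(1/2,1)$ and $\{1\}$, respectively. We have $\dim\mathcal E<4k$.

Equip $\mathcal E$ with the inner product given by $Q$. Let $A_B$ be the positive semidefinite operator on $\mathcal E$ that represents $Q_B$. Then $\sum_Bq_BA_B=I$.

*Step 3: selection of blocks.* We select blocks one at a time. Let $A$ be the sum of the operators of the blocks selected so far. We maintain a number $u$ such that

$$A\prec uI,\qquad\operatorname{tr}(uI-A)^{-1}\le k/16. \tag{7}$$

Initially $A=0$ and $u=64$.

Suppose that (7) holds, and that the set $R$ of uncovered points has weight greater than $1/2$. Put

$$u'=u+16/k,\qquad M=(u'I-A)^{-1},\qquad\Delta=\operatorname{tr}(uI-A)^{-1}-\operatorname{tr}M.$$

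Comparing eigenvalues gives $\Delta\ge(16/k)\operatorname{tr}M^2$. Define

$$\gamma_B=\operatorname{tr}(M^2A_B)/\Delta+\operatorname{tr}(MA_B).$$

If $\mathcal E=\{0\}$, put $\gamma_B=0$; condition (7) is then vacuous. In either case,

$$\sum_Bq_B\gamma_B\le k/16+k/16=k/8.$$

A block with $\gamma_B\ge1$ is not a singleton, so its weight is at most $2/k$. Such blocks therefore contribute at most $1/4$ to the sum

$$\sum_Bq_Bw(B\cap R)=w(R)>1/2.$$

Since $\sum_Bq_B\le2k$, some block has $\gamma_B<1$ and $w(B\cap R)\ge1/(8k)$. We select it.

To verify (7) for $A+A_B$ and $u'$, put $N=M^{1/2}A_BM^{1/2}$. Then $\operatorname{tr}N<1$, and so

$$u'I-A-A_B=M^{-1/2}(I-N)M^{-1/2}\succ0,\qquad(I-N)^{-1}\preceq I+\frac N{1-\operatorname{tr}N}.$$

It follows that

$$\operatorname{tr}(u'I-A-A_B)^{-1}\le\operatorname{tr}M+\frac{\operatorname{tr}(M^2A_B)}{1-\operatorname{tr}(MA_B)}\le\operatorname{tr}M+\Delta\le k/16,$$

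where the second inequality uses $\gamma_B<1$.

After at most $4k$ selections, at least half of the weight is covered and $u\le128$. Let $B_i$ be the $i$th selected block with the earlier ones removed.

*Step 4: conclusion.* Write $h=h'+h''$ with $h'\in\mathcal E\oplus\mathcal E_1$ and $h''\in\mathcal E_0$. Then $Q(h)=Q(h')+Q(h'')$.

Every $Q_B$ with $q_B>0$ vanishes on $\mathcal E_1$. Hence (7) and monotonicity in $B$ give $\sum_iQ_{B_i}(h')\le128Q(h')$. Because the $B_i$ are disjoint, we also have $\sum_iQ_{B_i}(h'')\le\|h''\|^2\le2Q(h'')$. Therefore

$$\sum_iQ_{B_i}(h)\le256Q(h')+4Q(h'')\le256Q(h).\qquad∎$$

### A.4 Proof of Proposition 2.4

Let $R$ be a non-empty set of indices. For each $\nu$, the covering property gives a partition of $R$ into at most $k$ blocks of $d_\nu$-diameter at most $2\rho_k$. This partition satisfies

$$\int\sum_BV_B(\varphi)\,d\nu(\varphi)\le2\rho_kw(R).$$

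By the minimax theorem, some random partition of $R$ into at most $k$ blocks satisfies $E\sum_BV_B(\varphi)\le2\rho_kw(R)$ for every $\varphi$. Proposition 2.3 then gives at most $4k$ disjoint blocks that cover at least half of the weight of $R$. Their total variation is at most $512\rho_kw(R)$ for every $\varphi$.

Start with all indices, remove these blocks, and repeat until no index remains. After $j$ rounds the remaining weight is at most $2^{-j}$. This proves (ii), and summing the geometric series proves (i).

The first bound in (4) follows from (i) and (3). For the second, order the blocks by decreasing weight and divide them into consecutive groups of $4k$. By (ii) and the Cauchy–Schwarz inequality,

$$\sum_B\sqrt{w(B)}\le\sum_{j\ge0}\sqrt{4k2^{-j}}\le7\sqrt k.\qquad∎$$

### A.5 Proof of Theorem 2.5

Put

$$a=(n/k)^{1/6},\qquad\eta=\sqrt{k/n}=a^{-3}.$$

If $a<4$, the trivial σ-algebra satisfies (5) and (6) with $c=64$. If $\rho_k=0$, no $k+1$ points are pairwise distinguished by $\Phi$. Then $\sigma(\Phi)$ is finite with at most $k$ atoms, and we take $\mathcal H_{n,k}=\sigma(\Phi)$.

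From now on, $a\ge4$ and $\rho_k>0$. Put $m=\lceil ka^5\rceil$, so that $m\le2ka^5$ and $2m\le n$. Steps 1 to 3 define the rule, and Steps 4 to 7 analyze it.

*Step 1: leave-one-out matrices.* For $t\ge2$ and $z=(z_1,\dots,z_t)$, we construct a stochastic $t\times t$ matrix $K^t(z)$ with zero diagonal such that

$$\sum_{i,j}K^t_{ij}(z)|g(z_i)-g(z_j)|\le2tL\rho_k+k\qquad(L>0,\ g\in\mathrm{Lip}(L)). \tag{8}$$

The matrix will be $\sigma(\Phi)^{\otimes t}$-measurable in $z$. It will also be equivariant: permuting the entries of $z$ permutes its rows and columns in the same way.

Let an action consist of at most $k$ indices, called centers, and a map from the other indices to the centers. Its loss at $\varphi$ is the sum of $|\varphi(z_i)-\varphi(z_j)|$ over the assigned pairs $i\mapsto j$. By the covering property and the minimax theorem, some mixture of actions has loss at most $t\rho_k$ for every $\varphi$.

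Since $\rho_k>0$, some mixture with rational probabilities has loss at most $2t\rho_k$ for every $\varphi$. Take the first such mixture in a fixed enumeration. This choice is measurable because $\Phi$ is countable.

The assignment probabilities of this mixture form a substochastic matrix with zero diagonal and total mass at least $t-k$. Spread the missing mass of each row evenly over its off-diagonal entries. The result satisfies (8), by (3) and because $0\le g\le1$. Finally, apply the construction to every ordering of $z$, undo the ordering, and average. This preserves (8) and gives equivariance.

*Step 2: assignment to sample points.* Let $Z_1,\dots,Z_{2m}$ be the first $2m$ observations. For $x\in\mathbb S$, define a probability vector on $\{1,\dots,2m\}$ by

$$\kappa(x,j)=\frac1m\sum_{t=m+1}^{2m}K^t_{tj}(Z_1,\dots,Z_{t-1},x),$$

where terms with $j\ge t$ are zero. We turn $\kappa$ into a map $\iota:\mathbb S\to\{1,\dots,2m\}$.

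Since $\sigma(\Phi)$ is countably generated, it equals $\sigma(\tau)$ for some $\tau:\mathbb S\to\mathbb R$. Removing the points $\tau(Z_j)$ from $\mathbb R$ leaves finitely many open intervals. We call their preimages under $\tau$ *gaps*. For each gap $I$, draw an independent uniform variable $U_I$ on $(0,1]$.

If $\tau(x)=\tau(Z_j)$ for some $j$, let $\iota(x)$ be the least such $j$. If $x$ lies in the gap $I$, put

$$\iota(x)=\min\Big\{j:\sum_{i\le j}\kappa(x,i)\ge U_I\Big\}.$$

For every outcome, the map $\iota$ is $\sigma(\Phi)$-measurable.

*Step 3: merging.* Take $n$ further observations, and let $N_j$ be the number that $\iota$ maps to $j$. The weights

$$v_j=\frac{N_j}{2n}+\frac1{4m}\qquad(j\le2m)$$

are positive and sum to one. Let $\mathcal P$ be the first partition, in a fixed enumeration, that satisfies (i) and (ii) of Proposition 2.4 for the points $Z_j$ and the weights $v_j$. Let $\mathcal H=\mathcal H_{n,k}$ be generated by the sets $\{\iota\in B\}$, $B\in\mathcal P$.

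*Step 4: a finite net.* Fix $P$ and $L$, and put $\delta=L\rho_k+\eta$. Suppose that $g_1,\dots,g_M\in\mathrm{Lip}(L)$ have pairwise $\mathcal L^1(P)$-distances greater than $2048\delta$. By the law of large numbers, the same holds for the uniform measure on some finite list of points. Apply Proposition 2.4 to this list, and put $J=\lceil\log_2(1/\eta)\rceil$.

On each of the $4kJ$ heaviest blocks, replace $g_i$ by its mean rounded down to a multiple of $\eta$. On the other blocks, replace it by zero. By (4) and (ii), the error on the list is at most $1024L\rho_k+2\eta\le1024\delta$. Different $g_i$ therefore have different replacements, and

$$M\le(1+1/\eta)^{4kJ}.$$

A maximal separated family is thus a non-random $2048\delta$-net $\mathcal N\subseteq\mathrm{Lip}(L)$ in $\mathcal L^1(P)$ with

$$\log|\mathcal N|\le ck\log^2a\le cka. \tag{9}$$

*Step 5: the cost of $\kappa$.* Fix $g\in\mathcal N$. For $m<t\le2m$, put

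$$\ell_t=\sum_{j<t}K^t_{tj}(Z_1,\dots,Z_t)|g(Z_t)-g(Z_j)|\in[0,1],\qquad p_t=E(\ell_t|Z_1,\dots,Z_{t-1}).$$

Then

$$\Lambda:=\int\sum_j\kappa(x,j)|g(x)-g(Z_j)|\,dP(x)=\frac1m\sum_tp_t.$$

Let $\mathcal B_t$ be the σ-algebra of events in $Z_1,\dots,Z_{2m}$ that are invariant under permutations of $Z_1,\dots,Z_t$. By equivariance, $\ell_s$ is $\mathcal B_t$-measurable for $s>t$. Exchangeability, equivariance and (8) give

$$E(\ell_t|\mathcal B_t)\le2L\rho_k+k/t\le2\delta.$$

Condition successively on $\mathcal B_{m+1},\mathcal B_{m+2},\dots$, and use $e^u\le1+2u$ on $[0,1]$. This gives

$$E\exp\Big(\sum_t\ell_t\Big)\le e^{4m\delta}.$$

Next, condition on $Z_1,\dots,Z_{t-1}$ for $t=2m,2m-1,\dots$, and use $e^{-u}\le1-u/2$ on $[0,1]$. This gives

$$E\exp\Big(\sum_t(p_t/2-\ell_t)\Big)\le1.$$

By the Cauchy–Schwarz inequality, $Ee^{m\Lambda/4}\le e^{2m\delta}$. Jensen's inequality then yields

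$$Ee^{s\Lambda}\le e^{8s\delta}\qquad(0<s\le m/4). \tag{10}$$

*Step 6: the cost of $\iota$.* Put $\theta=ka^4/2$, so that $2\theta\le m/4$. Call a gap $I$ *light* if $P(I)\le1/\theta$, and *heavy* otherwise. Put

$$\xi_I(g)=\int_I|g(x)-g(Z_{\iota(x)})|\,dP(x),\qquad\xi(g)=\sum_{I\text{ light}}\xi_I(g).$$

Given $Z_1,\dots,Z_{2m}$, the summands of $\xi(g)$ are independent and lie in $[0,1/\theta]$. Their conditional means add up to at most $\Lambda$. Using $e^u\le1+2u$ and (10), we obtain

$$Ee^{\theta\xi(g)}\le Ee^{2\theta\Lambda}\le e^{16\theta\delta}.$$

By Jensen's inequality and (9),

$$E\max_{g\in\mathcal N}\xi(g)\le16\delta+\frac{\log|\mathcal N|}\theta\le16\delta+ca^{-3}\le c\delta.$$

To treat the heavy gaps, fix $x$. Consider the intervals that have $\tau(x)$ as their least element and have mass at least $1/(2\theta)$ under the law of $\tau$. They are nested. If there are any, their intersection also has mass at least $1/(2\theta)$. The same holds for intervals with greatest element $\tau(x)$.

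If $x$ lies in a heavy gap, then one of these at most two fixed intersections contains none of the $2m$ points $\tau(Z_j)$. This has probability at most $2e^{-m/\theta}\le2e^{-2a}\le c\eta$. By Fubini's theorem, the expected total mass of the heavy gaps is at most $c\eta$.

Outside the gaps we have $g(x)=g(Z_{\iota(x)})$, because $g$ is a function of $\tau$. Altogether,

$$E\max_{g\in\mathcal N}\int|g(x)-g(Z_{\iota(x)})|\,dP(x)\le c\delta. \tag{11}$$

*Step 7: the cost of merging.* Let $w_j=P(\iota=j)$. Call $j$ *underweighted* if $w_j>4v_j$, and let $\omega$ be the sum of $w_j$ over these indices. An underweighted index satisfies $w_j>1/m$ and $N_j<nw_j/2$.

Given the outcome of Step 2, $N_j$ is binomial with mean $nw_j$. By the Chernoff bound, each index is underweighted with probability at most $e^{-n/(8m)}\le e^{-a/16}$. Hence $E\omega\le c\eta$.

For $g\in\mathcal N$, let $h$ be the function whose value on $\{\iota\in B\}$ is the $v$-weighted mean of $g(Z_j)$ over $j\in B$. By (4),

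$$\|g-h\|_1\le\int|g(x)-g(Z_{\iota(x)})|\,dP(x)+\omega+4096L\rho_k.$$

Since $h$ is $\mathcal H$-measurable, $\|g-E(g|\mathcal H)\|_1\le2\|g-h\|_1$. Together with (11), this proves (5) with the supremum restricted to $\mathcal N$. The map $g\mapsto\|g-E(g|\mathcal H)\|_1$ is $2$-Lipschitz on $\mathcal L^1(P)$, so passing to all of $\mathrm{Lip}(L)$ adds at most $4096\delta$.

Finally, $\psi_n$ is increasing and subadditive. Separating the underweighted indices and using (4), we get

$$\sum_{B\in\mathcal P}\psi_n(w(B))\le\omega+2\sum_{B\in\mathcal P}\sqrt{v(B)/n}\le\omega+14\eta.$$

This proves (6). ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 3.1

Let $e_B\in[0,1]$ be the value of $E_n(f|\mathcal H)$ on the atom $B$. The identity

$$P(B)e_B-P(f\chi B)=(P(B)-P_n(B))e_B+(P_n-P)(f\chi B)$$

holds also when $P_n(B)=0$. Sum the absolute values over $B$, and group the atoms by the sign of the last term. This gives

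$$\|E_n(f|\mathcal H)-E(f|\mathcal H)\|_1\le\sum_B|P_n(B)-P(B)|+2\max_{A\in\mathcal H}|(P_n-P)(f\chi A)|.$$

The first sum has expectation at most $2\sum_B\psi_n(P(B))$.

For the second term, note that $f\chi A=(f-\chi A^c)_+$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Thm. 4.12) each cost a factor of two. Therefore

$$E\sup_{f,A}|(P_n-P)(f\chi A)|\le4R_n(\mathcal F)+4\sum_BE\Big|\frac1n\sum_i\varepsilon_i\chi B(S_i)\Big|.$$

Each expectation in the last sum is at most $P(B)$ by the triangle inequality, and at most $\sqrt{P(B)/n}$ by its second moment. ∎

### B.2 Proofs of Theorem 3.2 and Corollary 3.3

Write $\mathcal H=\mathcal H_{n,k}$ and $u=E(f|\mathcal G)$. Since $\mathcal H\subseteq\mathcal G$, we have $E(f|\mathcal H)=E(u|\mathcal H)$. For every $g\in\mathrm{Lip}(L)$,

$$\|E_n(f|\mathcal H)-u\|_1\le\|E_n(f|\mathcal H)-E(f|\mathcal H)\|_1+2\|u-g\|_1+\|g-E(g|\mathcal H)\|_1.$$

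Bound the last term by its supremum over $\mathrm{Lip}(L)$, minimize over $g$, and take the supremum over $f$. Lemma 3.1, applied conditionally on $\mathcal H$, together with (5) and (6), gives the stated inequality.

If $r_n(L)<1$, the infimum in (1) is attained at some $k<n$, and we use this $k$. If $r_n(L)=1$, the final claim is trivial.

For the corollary, the set $\{E(f|\mathcal G):f\in\mathcal F\}$ is totally bounded in $\mathcal L^1(P)$. By Lemma 2.1(b), the first term in Theorem 3.2 tends to zero as $L\to\infty$. For fixed $L$, the other terms tend to zero as $n\to\infty$. Lemma 2.2(b) shows that $\rho_k\to0$ for VC-classes. ∎

### B.3 Proof of Theorem 3.4

*Upper bounds.* Apply Theorem 3.2 with $\mathcal G=\sigma(X)$, $\mathcal F=\{Y\}$ and $n'=\lfloor n/3\rfloor\ge n/5$ in place of $n$. We have $R_{n'}(\mathcal F)\le1/\sqrt{n'}\le r_{n'}(L)\le\sqrt5\,r_n(L)$. Since $\Phi^\circ\subseteq\mathrm{Lip}(1)$, this proves all the upper bounds.

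*A hard covariate distribution.* Put $r=r_n(L)$. Let $j+1$ be the least $k\ge1$ with $L\rho_k\le\sqrt{k/n}$. By (1),

$$r\le\sqrt{(j+1)/n},\qquad\text{and}\qquad r\le L\rho_j\ \text{ if }j\ge1.$$

Choose $x_0,\dots,x_j$ and $\nu$ such that $Ld_\nu(x_p,x_q)\ge r/2$ for $p\ne q$. If $j=0$, any choice will do. Let $\mu$ be uniform on these points.

*Lower bound in (a).* We use Assouad's hypercube argument. Put $\gamma=r/4$. For $s\in\{0,1\}^{j+1}$, define

$$g_s(x)=\tfrac12+\max_ps_p\big(\gamma-Ld_\nu(x,x_p)\big)_+.$$

Then $g_s\in\mathrm{Lip}(L)$ and $g_s(x_p)=1/2+\gamma s_p$.

Suppose that $s$ and $s'$ differ only at $p$, with $s_p=1$. The Kullback–Leibler divergence of the sample law under $s$ from the sample law under $s'$ is at most $4\gamma^2n/(j+1)\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. For any estimator, the expected errors at $x_p$ under $s$ and $s'$ therefore add up to at least $\gamma/2$. Averaging over $s$ and $p$ shows that the risk is at least $\gamma/4=r/16$.

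*An inequality for weighted sums.* Let $Y_i$ be independent Bernoulli variables with means in $[1/4,3/4]$. For real numbers $W_i$ and $b$,

$$E\Big|\sum_iW_iY_i-b\Big|\ge\frac18\Big(\sum_iW_i^2\Big)^{1/2}. \tag{12}$$

To see this, let $\zeta=\sum_iW_i(Y_i-EY_i)$. Then $E\zeta^2\ge\frac3{16}\sum_iW_i^2$. Each $Y_i$ has kurtosis at most $7/3$, so $E\zeta^4\le3(E\zeta^2)^2$. Hölder's inequality gives $E|\zeta|\ge(E\zeta^2/3)^{1/2}$. Finally, for every constant $b'$,

$$E|\zeta-b'|\ge\max(|b'|,E|\zeta|-|b'|)\ge E|\zeta|/2.$$

*Lower bounds in (b) and (c).* Take $L=1$. Draw $\varphi$ from $\nu$, independently of the covariates and of the estimator's randomization, and let $g=1/4+\varphi/2$. Condition on the covariates and the randomization. The partition, or the weights, are then fixed, while $\varphi$ still has law $\nu$.

Let $e_p$ be the conditional expected error at $x_p$. Let $N_p$ be the number of observations at $x_p$, and put $t_p=\max(N_p,1)^{-1/2}$. We claim that in both cases

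$$\sum_pe_p\ge\frac1{16}\sum_p\min(r,t_p). \tag{13}$$

For (b), consider an atom of the chosen σ-algebra. If it contains several support points, the estimator takes the same value at all of them. Any two then satisfy $e_p+e_q\ge d_\nu(x_p,x_q)/2\ge r/4$, so their average error is at least $r/8$.

If the atom contains only $x_p$, the estimator at $x_p$ is either zero or an average of at most $N_p$ responses. In the first case $e_p\ge1/4$. In the second case (12), applied given $\varphi$, shows that $e_p\ge t_p/8$.

For (c), consider the weights $W_i=W_i(x_p)$. If they all vanish, then $e_p\ge1/4$. If the observations at $x_p$ receive total weight at least $1/2$, then $\sum_iW_i^2\ge1/(4N_p)$, and (12) gives $e_p\ge t_p/16$.

Otherwise, the observations at the other support points receive weight greater than $1/2$. Since $\varphi$ is an indicator, the non-zero differences $\varphi(X_i)-\varphi(x_p)$ all have the same sign. The absolute bias given $\varphi$ is therefore

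$$\frac12\sum_iW_i|\varphi(X_i)-\varphi(x_p)|.$$

Its $\nu$-average is at least $r/8$. This proves (13).

By Markov's inequality, $N_p\le2n/(j+1)\le2/r^2$ with probability at least $1/2$. On this event $t_p\ge r/\sqrt2$. Taking expectations in (13) shows that the risk is at least $r/(32\sqrt2)$. ∎

### B.4 Proof of Corollary 3.5

Part (a) follows from $\rho_K=0$ and (1). Part (d) follows from Lemma 2.2(c).

In (b), the dual VC-dimension is bounded in terms of $c_2$ and $D$. Lemma 2.2 therefore gives $\rho_k\asymp k^{-1/D}$, with constants depending on $c_1,c_2,D$. The infimum in (1) is attained up to such constants at $k=\lceil(L^2n)^{D/(D+2)}\rceil$, which gives the formula.

In (c), finitely many members of $\mathcal C$ never generate $\sigma(\mathcal C)$, so some further member splits one of their atoms. Hence $\pi(m)\ge m+1$. This gives $D\ge1$ and $\rho_k\ge1/k$, and therefore $r_n(1)\ge n^{-1/3}$. The polynomial bound on $\pi$ gives $D<\infty$.

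The ratio $r_n(L)/r_n(1)$ lies between $\min(1,L)$ and $\max(1,L)$, so it suffices to determine the exponent for $L=1$. For each $D'>D$, Lemma 2.2(b) gives $\rho_k=O(k^{-1/D'})$, and hence $r_n(1)=O(n^{-1/(D'+2)})$.

Conversely, take $n=m^2\pi(m)$. If $k<\pi(m)$, then $\rho_k\ge1/m$. If $k\ge\pi(m)$, then $\sqrt{k/n}\ge1/m$. Thus $r_n(1)\ge1/m$, and

$$\frac{\log r_n(1)}{\log n}\ge-\frac{\log m}{2\log m+\log\pi(m)}.$$

Along a sequence of $m$ that attains the upper limit defining $D$, the right side tends to $-1/(D+2)$. ∎
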